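# Hamiltonians for which the Mayer problem is solvable with every bounded terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaskacz and Quincampoix proved that, for the Bellman equation of a Mayer problem, the supremum of the subsolutions equals the infimum of the supersolutions at every point, whatever the bounded terminal cost. We determine all autonomous, positively homogeneous, Lipschitz Hamiltonians $H(x,p)$ with this property. It holds if and only if, from each initial position, the associated game reduces to a one-player problem. For $H=H(p)$ this means that $H$ is convex or concave. If $H=H(p)$ and only semialgebraic costs are allowed, exactly one more family appears: the medians of three linear forms. For these we give an explicit solution formula.

*2020 Mathematics Subject Classification.* 49L25, 35F21, 49N70.

*Key words and phrases.* Mayer problem, discontinuous terminal cost, nonconvex Hamiltonian, envelope solution.

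## 1. Introduction

We consider the problem

$$
\begin{cases} u_t+H(x,D_xu)=0 & \text{in } (0,T)\times\mathbb R^n,\\ u(T,\cdot)=g,\end{cases}\tag{1}
$$

where $g$ is bounded and $H$ is positively homogeneous in $p$. A Mayer problem for the inclusion $x'\in F(x)$ leads to

$$
H(x,p)=\min_{v\in F(x)}v\cdot p, \tag{2}
$$

and a differential game with terminal cost leads to a Hamiltonian of min-max form. Problem (1) has the two envelopes

$$
\underline u_g=\sup\{\phi:\ \phi\text{ subsolution},\ \phi(T,\cdot)\le g\},\qquad
\overline u_g=\inf\{\psi:\ \psi\text{ supersolution},\ \psi(T,\cdot)\ge g\}.
$$

Semicontinuous solutions of Bellman equations go back to Barron–Jensen [8] and Frankowska [12]. Envelope and minimax solutions are treated in [3] and [19]. Plaskacz and Quincampoix [16] took the equality $\underline u_g=\overline u_g$ as the definition of a solution. They proved it for (2) and every bounded $g$, which allowed them to encode state constraints in the terminal cost. For games they proved it when $g$ is semicontinuous [17].

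Other theories of discontinuous solutions restrict the data or the dimension, or disregard null sets [9], [11], [13]. Hamiltonians such as $(x-t)|p|$ are a known source of nonuniqueness [6]. We know of no earlier description of the Hamiltonians for which the theorem of [16] holds.

We give this description under assumption (H) below. By Theorem 6, the envelopes agree everywhere for all bounded $g$ exactly when the following two conditions hold:

- each $H(x,\cdot)$ is convex or concave;
- no trajectory of duration less than $T$ visits both a state where the maximizer has a choice and a state where the minimizer has one.

Otherwise the envelopes equal $0$ and $1$ at some point for the indicator of a finite Boolean combination of closed sets. Theorem 11 treats $H=H(p)$ and bounded semialgebraic costs. There the admissible Hamiltonians are the convex ones, the concave ones, and the medians of three linear forms. Every other $H(p)$ fails for the indicator of a polyhedral set.

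The main observation is that equality of the envelopes restricts the solutions with *continuous* data. Their value at a point cannot depend to first order on two disjoint parts of a level set of the datum. If it did, we could assign one part to each player, and neither could force a compact subset of his own target.

We produce such a dependence by an interaction of waves. Interactions of this kind were used by Chenciner and by Roos to distinguish viscosity solutions from variational solutions for smooth $H(p)$ that are neither convex nor concave (see [18]). The language of forced sets comes from positional games [15]. The functionals in Lemma 9 are quasi-states in the sense of Aarnes [1]. Section 3 uses Schensted's majority reduction for the board game Y (see [14]).

Throughout the paper we assume:

**(H)** $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies $H(x,sp)=sH(x,p)$ for $s\ge0$, and

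$$
|H(x,p)-H(y,p)|\le\Lambda|x-y||p|,\qquad |H(x,p)-H(x,q)|\le \Lambda'(1+|x|)|p-q|.
$$

## 2. Arbitrary bounded terminal costs

### 2.1. Generalized solutions and forced sets

A *subsolution* is an upper semicontinuous $\phi:(0,T]\times\mathbb R^n\to\mathbb R$ such that $p_t+H(x,p_x)\ge0$ whenever $t<T$ and $(p_t,p_x)$ is in the superdifferential of $\phi$ at $(t,x)$. A *supersolution* is lower semicontinuous and satisfies the opposite inequality on its subdifferential.

**Definition 1** ([16]). Problem (1) has a *generalized solution* if $\underline u_g=\overline u_g$ on $(0,T]\times\mathbb R^n$.

We shall use the remaining time $\tau=T-t$, in which the equation reads $w_\tau=H(x,D_xw)$. The following facts are classical ([3], [5], [6], [19]).

**Proposition 2.** *For each continuous $f$ there is a unique continuous viscosity solution $w(\tau,x)=S_\tau f(x)$ with $w(0,\cdot)=f$, and $S_{\tau+\sigma}=S_\tau S_\sigma$. Moreover:*

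(i) *Each $(\tau,x)$ has a compact domain of dependence, of diameter $O(\tau)$ as $\tau\to0$, locally uniformly in $x$. A subsolution and a supersolution near this domain that are ordered on its base $K\subset\mathbb R^n$ are ordered at $(\tau,x)$.*

(ii) *$S_\tau(\theta\circ f)=\theta\circ S_\tau f$ for continuous nondecreasing $\theta$. Bounded decreasing limits of subsolutions are subsolutions, and bounded increasing limits of supersolutions are supersolutions.*

(iii) *If $f$ is $L$-Lipschitz, then $S_\tau f$ is $Le^{\Lambda\tau}$-Lipschitz in $x$ and locally Lipschitz in $\tau$.*

In particular $\underline u_g\le\overline u_g$. Let $f$ be $L$-Lipschitz, and let $S'$ correspond to another Hamiltonian satisfying (H) that differs from $H$ by at most $\varepsilon|p|$ near the domain of dependence. Comparison gives

$$
|S_\tau f(x)-S'_\tau f(x)|\le \varepsilon L\int_0^\tau e^{\Lambda s}\,ds. \tag{3}
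$$

Write $\ell_p(y)=p\cdot y$. Applying (3) to translated and to frozen Hamiltonians, we obtain

$$
\big|S_\tau f(x+d)-S_\tau\big(f(\cdot+d)\big)(x)\big|\le(e^{\Lambda\tau}-1)L|d|, \tag{4}
$$

$$
S_\tau \ell_p(x)=p\cdot x+\tau H(x,p)+O(\tau^2). \tag{5}
$$

**Definition 3.** Fix $(\tau,x)$ and put $Ef=S_\tau f(x)$. Let $C$ be a nonempty compact set. The maximizer *forces* $C$ if $Ef\ge\min_Cf$ for all continuous $f$. The minimizer *forces* $C$ if $Ef\le\max_Cf$ for all continuous $f$. A set $B$ is *determined* at $(\tau,x)$ if the maximizer forces a compact subset of $B$ or the minimizer forces a compact subset of $\mathbb R^n\setminus B$.

Replacing $H(x,p)$ by $-H(x,-p)$ replaces $Ef$ by $-E(-f)$ and exchanges the players. We refer to this as *symmetry*.

**Lemma 4.** *Let $0\le\tau<T$. The following statements and their symmetric counterparts hold at $(\tau,x)$.*

(i) *If $\phi$ is a subsolution, the maximizer forces $\{y\in K:\phi(T,y)\ge\phi(T-\tau,x)\}$.*

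(ii) *If the maximizer forces $C$, then $\underline u_g(T-\tau,x)\ge\inf_Cg$ for every bounded $g$.*

(iii) *If $B$ is not determined and $g=\mathbf 1_B$, then $\underline u_g(T-\tau,x)=0$ and $\overline u_g(T-\tau,x)=1$.*

*Proof.* (i) Put $c=\phi(T-\tau,x)$ and call the set $C$. It is compact, and it is nonempty by comparison with constants. Let $m'<m<\min_Cf$. On the compact set $K\cap\{f\le m\}$ we have $\phi(T,\cdot)\le c'$ for some $c'<c$.

Choose a continuous nondecreasing $\theta$ equal to $c'$ on $(-\infty,m']$ and at least $\max_K\phi(T,\cdot)$ on $[m,\infty)$. Then $\phi(T,\cdot)\le\theta\circ f$ on $K$. Hence $c\le\theta(Ef)$, and so $Ef>m'$.

(ii) Put $f_k=\max\{\inf_Cg-k\operatorname{dist}(\cdot,C),\ \inf g\}$. The functions $S_{T-t}f_k$ decrease to a subsolution. It lies below $g$ at time $T$ and is at least $\inf_Cg$ at $(T-\tau,x)$.

(iii) Constants are solutions, so both envelopes lie in $[0,1]$. If $\underline u_g(T-\tau,x)>0$, then by (i) the maximizer forces a compact subset of $B$. The case $\overline u_g(T-\tau,x)<1$ is symmetric. □

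We call a set *polyhedral* if it is a finite Boolean combination of closed half-spaces.

**Lemma 5.** *Suppose that all polyhedral sets are determined at $(\tau,x)$. For $a\in\mathbb R^k$, let $g_a$ be a fixed finite max-min combination of the functions $\ell_{p_i}+a_i$. Let $\Phi(a)=Eg_a$ be differentiable at $a$, and put $c=\Phi(a)$.*

*Suppose that changing $a_i$, respectively $a_j$, by a small $\varepsilon$ alters $g_a$ only within distance $O(|\varepsilon|)$ of a closed polyhedral set $Z_i$, respectively $Z_j$. If $Z_i\cap Z_j\cap\{g_a=c\}=\emptyset$, then*

$$
\partial_i\Phi(a)\,\partial_j\Phi(a)=0 .
$$

*Proof.* Consider $B=\{g_a>c\}\cup(Z_i\cap\{g_a=c\})$.

Suppose the maximizer forces $C\subset B$. Then $g_a\ge c$ on $C$ and $g_a>c$ on $C\cap Z_j$. By compactness, the inequality $g_a\ge c$ on $C$ survives a small decrease of $a_j$. Since $\Phi$ is nondecreasing in each variable, $\partial_j\Phi(a)=0$.

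Suppose the minimizer forces $C\subset\mathbb R^n\setminus B$. Then $g_a\le c$ on $C$ and $g_a<c$ on $C\cap Z_i$. The inequality $g_a\le c$ on $C$ survives a small increase of $a_i$, so $\partial_i\Phi(a)=0$. □

### 2.2. Characterization of the Hamiltonians

Suppose that every $H(x,\cdot)$ is convex or concave. Then $H(x,p)$ is, respectively, the maximum or the minimum of $v\cdot p$ over a compact convex set $F(x)$. In both cases

$$
\max_{v\in F(x)}v\cdot p=\max\{H(x,p),-H(x,-p)\},
$$

so $F$ is Lipschitz. A *trajectory* is a solution of $\xi'\in F(\xi)$, and $R_\tau(x)$ is the set reached at time $\tau$ by trajectories starting from $x$. The sets

$$
X_+=\{x:H(x,\cdot)\text{ is not concave}\},\qquad X_-=\{x:H(x,\cdot)\text{ is not convex}\}
$$

are then open and disjoint. Outside their union $F(x)$ is a singleton.

We can now state the main result.

**Theorem 6.** *Assume* (H). *The following are equivalent.*

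(a) *Problem* (1) *has a generalized solution for every bounded $g$.*

(b) *It has one for $g=\mathbf 1_B$ whenever $B$ is a finite Boolean combination of closed sets.*

(c) *Every $H(x,\cdot)$ is convex or concave, and no trajectory of duration less than $T$ meets both $X_+$ and $X_-$.*

(d) *For each $x$ and $0\le\tau<T$ there is a compact set $R$ such that either $S_\tau f(x)=\max_Rf$ for all continuous $f$, or $S_\tau f(x)=\min_Rf$ for all continuous $f$.*

*In particular, if $H$ is independent of $x$, or if $H(x,\cdot)$ is nonlinear for every $x$, then* (a) *holds if and only if $H$ is convex in $p$ for all $x$ or concave in $p$ for all $x$.*

The proof needs four lemmas. The first contains the main construction.

**Lemma 7.** *Suppose that all polyhedral sets are determined at all $(\tau,x)$ with $0<\tau<T$. Let $h$ be the restriction of $H(x_0,\cdot)$ to a line, and let $\chi$ be the chord of $h$ over an interval $[m_-,m_+]$. Then $h$ is convex near each point of this interval where $h<\chi$, and concave near each point where $h>\chi$.*

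*Proof.* By symmetry it suffices to prove the first assertion. We may take $x_0=0$ and $h(s)=H(0,p_0+se)$, with $|e|=1$ and $p_0\perp e$.

If the assertion fails, there is an interval $[l,r]\subset(m_-,m_+)$ on which $h<\chi$ and on which $h$ somewhere exceeds its own chord over $[l,r]$. Let $\beta$ be the slope of the latter chord. Put

$$
\alpha=\max_{s\in[l,r]}(h(s)-\beta s),
$$

and let $q$ be a maximizer. Neither $l$ nor $r$ is a maximizer. We can therefore choose $l<\sigma_-<q<\sigma_+<r$ such that

$$
h(s)<\alpha+\beta s\qquad\text{on }[l,\sigma_-]\cup[\sigma_+,r]. \tag{6}
$$

*Step 1. A family of data.* For $a\in\mathbb R^4$ define $g_a(y)=p_0\cdot y+w_a(e\cdot y)$, where

$$
w_a(z)=\max\big\{\min(lz+a_1,\ m_-z+a_2),\ \min(m_+z+a_3,\ rz+a_4)\big\}.
$$

Thus $w_0(z)=\max(lz,rz)$. Let $A$ be the open set of those $a$ for which $w_a$ has four nondegenerate affine pieces, with slopes $l,m_-,m_+,r$ from left to right. It contains $a^\lambda=(\lambda,0,0,\lambda)$ for every $\lambda>0$.

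For $\rho\ge0$, let $V^\rho(\tau,x,a)$ be the solution with Hamiltonian $H(\rho x,p)$ and datum $g_a$. When $\rho>0$,

$$
V^\rho(\tau,x,a)=\rho^{-1}S_{\rho\tau}g_{\rho a}(\rho x).
$$

We keep $(\tau,x,a)$ in a fixed bounded set and take $\rho$ small. The functions $V^\rho$ are uniformly Lipschitz there, and $|V^\rho-V^{\rho'}|=O(|\rho-\rho'|)$ by (3). The derivatives $\mu_i=\partial V^\rho/\partial a_i$ are nonnegative and have sum $1$. For $\rho>0$ we have, almost everywhere,

$$
D_xV^\rho=p_0+(l\mu_1+m_-\mu_2+m_+\mu_3+r\mu_4)\,e+O(\rho), \tag{7}
$$

$$
\tau V^\rho_\tau+x\cdot D_xV^\rho+a\cdot\mu-V^\rho=O(\rho), \tag{8}
$$

$$
\mu_i\mu_j=0\qquad\text{if }a\in A\text{ and }|i-j|\ge2. \tag{9}
$$

Indeed, (7) follows from (4), with $\Lambda$ replaced by $\rho\Lambda$, and from the identity

$$
g_a(\cdot+d)=p_0\cdot d+g_{a+(e\cdot d)(l,m_-,m_+,r)}.
$$

For (8), differentiate $k^{-1}V^\rho(k\tau,kx,ka)=V^{k\rho}(\tau,x,a)$ at $k=1$. Finally, (9) is Lemma 5, with $Z_i$ the closed region on which the $i$-th piece is active.

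*Step 2. A bound on the slope.* We claim that

$$
\sigma_-\le e\cdot D_xV^\rho\le\sigma_+ \tag{10}
$$

almost everywhere in a neighbourhood of $(1,-\beta e,0)$ that does not depend on small $\rho$.

Write $x=ze+x^\perp$ and put

$$
W^\rho(\tau,x,a)=V^\rho(\tau,x-\beta\tau e,a)-p_0\cdot x-\alpha\tau .
$$

This is a viscosity solution of

$$
W_\tau=H\big(\rho(x-\beta\tau e),\,p_0+D_xW\big)-\alpha-\beta W_z. \tag{11}
$$

Hopf's formula for convex data [4] gives

$$
W^0(\tau,x,0)=\max_{s\in[l,r]}\{sz+\tau(h(s)-\alpha-\beta s)\}. \tag{12}
$$

In particular $V^0(1,-\beta e,0)=\alpha$.

Fix $\varepsilon>0$. By (7) and (8), there is a box

$$
Q=\{|\tau-1|,\ |z|,\ |x^\perp|,\ |a|\le\delta\}
$$

on which $W^\rho$ is $\varepsilon$-Lipschitz in $\zeta=(\tau,x^\perp)$ for all small $\rho$. By (6) we may also assume that all maximizers in (12) lie in $(\sigma_-,\sigma_+)$ on $Q$.

Let $\sigma\in\{\sigma_-,\sigma_+\}$. Suppose that $z\mapsto W^\rho-\sigma z$ has a local maximum at an interior point $(\zeta_0,z_0,a)$ of $Q$. Then

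$$
W^\rho-\sigma z-(z-z_0)^2-2\varepsilon\sqrt{|\zeta-\zeta_0|^2+\gamma}
$$

has, for $\gamma=0$, a strict local maximum in $(\zeta,z)$ at that point. For small $\gamma>0$ it has a local maximum nearby. We use the subsolution inequality for (11) there and let $\gamma\to0$. This gives

$$
0\le h(\sigma)-\alpha-\beta\sigma+O(\varepsilon+\rho).
$$

For $\varepsilon$ and $\rho$ small enough this contradicts (6). With such a choice, $W^\rho-\sigma_\pm z$ is therefore quasiconvex in $z$ on $Q$.

By (12), $W^0(\tau,x,0)-\sigma_+z$ is strictly decreasing in $z$ on $Q$. Hence, for small $|a|$ and $\rho$, the function $W^\rho-\sigma_+z$ is larger at $z=\delta/2$ than at $z=\delta$. Quasiconvexity makes it nonincreasing on $[-\delta,\delta/2]$. In the same way $W^\rho-\sigma_-z$ is nondecreasing on $[-\delta/2,\delta]$. This proves (10).

*Step 3. The contradiction.* By (7) and (10), for small $\rho>0$,

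$$
l<l\mu_1+m_-\mu_2+m_+\mu_3+r\mu_4<r
$$

almost everywhere in the neighbourhood of Step 2. If $a\in A$ and $\mu_1>0$, then (9) gives $\mu_3=\mu_4=0$, and the sum is at most $l$. So $\mu_1=0$ almost everywhere for $a\in A$, and likewise $\mu_4=0$.

Consequently $V^\rho(1,-\beta e,a^\lambda)$ is constant for $\lambda$ in an interval $[0,\lambda_0]$ independent of $\rho$. Letting $\rho\to0$, we get

$$
V^0(1,-\beta e,a^{\lambda_0})=\alpha. \tag{13}
$$

Write $V^0(\tau,x,a^{\lambda_0})=p_0\cdot x+w(\tau,e\cdot x)$, so that $w_\tau=h(w_z)$. There is $c>0$ such that $w(0,z)=\max(m_-z,m_+z)$ for $|z|\le2c$. For $|z|\le c$ and small $\tau>0$, local comparison gives $w\ge m_\pm z+\tau h(m_\pm)$. A convex combination of these two inequalities is

$$
w(\tau,z)\ge qz+\tau\chi(q),\qquad\text{where }\chi(q)>h(q).
$$

For $|z|\ge c$ we use $w(0,\cdot)\ge w_0$, which gives

$$
w(\tau,z)\ge\max\{lz+\tau h(l),\ rz+\tau h(r)\}\ge qz+c\min(q-l,r-q)-O(\tau).
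$$

Thus, at some small positive time, $w\ge qz+\tau h(q)+\kappa$ for all $z$, with $\kappa>0$. The right side is a solution, so the inequality persists. At $(\tau,z)=(1,-\beta)$ it gives $w\ge\alpha+\kappa$, contrary to (13). □

**Lemma 8.** *Under the assumption of Lemma 7, the function $H_0=H(x_0,\cdot)$ is convex, concave or odd. If $H_0$ is neither convex nor concave on a two-dimensional subspace $\Pi$, then it is odd on $\Pi$, and there is $q\in\Pi\setminus\{0\}$ with*

$$
H_0(p+sq)\le H_0(p)+sH_0(q)\qquad(p\in\Pi,\ s\ge0). \tag{14}
$$

*Proof.* We begin with the second assertion. There is $q\ne0$ in $\Pi$ such that $H_0$ is not convex on any sector of $\Pi$ around $q$. By homogeneity, it is not convex near $q$ on any line of $\Pi$ through $q$ that misses the origin. Lemma 7, applied to the segment from $2p$ to $2(q-p)$, gives

$$
H_0(q)\ge H_0(p)+H_0(q-p). \tag{15}
$$

This holds first for $p\in\Pi\setminus\mathbb Rq$, and then on all of $\Pi$ by continuity.

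Replace $p$ by $kp$, divide by $k$ and let $k\to\infty$. We obtain $\omega(p):=H_0(p)+H_0(-p)\le0$ on $\Pi$. By symmetry $\omega\ge0$ on $\Pi$. So $H_0$ is odd on $\Pi$, and (14) follows from (15) and homogeneity.

For the first assertion we may assume $n\ge2$. Suppose $\omega(p_1)>0$ for some $p_1$. By what we have proved, $H_0$ is convex on every plane through the origin that meets $\{\omega>0\}$. On each such plane containing $p_1$, the function $\omega$ is a nonzero seminorm. Hence $\{\omega>0\}$ is dense in $\mathbb R^n$. The inequality $H_0(p+p')\le H_0(p)+H_0(p')$ holds whenever $\omega(p)>0$, and therefore always. Symmetrically, $H_0$ is concave if $\omega$ is negative somewhere. In the remaining case $H_0$ is odd. □

**Lemma 9.** *Suppose that $H(x,\cdot)$ is odd for all $x$ near $x_0$ and that $H(x_0,\cdot)$ is nonlinear. Then, for arbitrarily small $\tau>0$, some union of an open set and one point is not determined at $(\tau,x_0)$.*

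*Proof.* Take $\tau$ so small that $H$ is odd near the domain of dependence, and put $Ef=S_\tau f(x_0)$. Near this domain the negative of a solution is a solution. Hence $E(-f)=-Ef$, and both players force the same sets. Any two forced sets $C,C'$ meet, as one sees by taking $f=\operatorname{dist}(\cdot,C')$. By compactness, the intersection of a chain of forced sets is forced. So every forced set contains a minimal one.

Minimal forced sets are connected. To see this, let $\theta(s)=(|s|-\frac12)^+$. If $w$ is a solution, then $\theta(w)$ is locally a nondecreasing function of $w$ or of $-w$, so it is a solution. Thus $E(\theta\circ f)=\theta(Ef)$.

Suppose a forced set is the disjoint union of nonempty compact sets $C_1,C_2$. Take a continuous $f:\mathbb R^n\to[-1,1]$ with $f^{-1}(1)=C_1$ and $f^{-1}(-1)=C_2$. Then $\theta(Ef)\ge\frac12$, so $Ef=\pm1$. By Lemma 4(i), $C_1$ or $C_2$ is forced, and the original set was not minimal.

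Let $M$ be a minimal forced set. If $M$ were a singleton for all small $\tau$, each $E$ would be an evaluation at a point, and (5) would make $H(x_0,\cdot)$ linear. We may therefore assume that $M$ has more than one point. Choose $a\in M$ and put

$$
B=\{a\}\cup\{y\notin M:\ \sin(1/\operatorname{dist}(y,M))>0\}.
$$

Let $M'$ be any minimal forced set. If $M'\subset M$, then $M'=M$. Otherwise, since $M'$ is connected and meets $M$, the function $\operatorname{dist}(\cdot,M)$ takes all small positive values on $M'$. In both cases $M'$ meets $B$ and its complement. So $B$ is not determined. □

For the next lemma we recall some properties of Lipschitz inclusions with compact convex values [2]. The trajectories on $[0,\tau]$ from a given point form a compact connected set. This set depends continuously on the point, forward and backward in time. Also, $F$ has a locally Lipschitz selection.

**Lemma 10.** *Suppose that every $H(x,\cdot)$ is convex or concave.*

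(i) *Let $f$ be Lipschitz and let $\xi$ be a trajectory on $[0,\tau]$. The derivative of $s\mapsto S_{\tau-s}f(\xi(s))$ is nonpositive almost everywhere on $\{\xi\notin X_-\}$ and nonnegative almost everywhere on $\{\xi\notin X_+\}$.*

(ii) *For continuous $f$ we have $\min_{R_\tau(x)}f\le S_\tau f(x)\le\max_{R_\tau(x)}f$. The right inequality is an equality if all trajectories from $x$ avoid $X_-$ on $[0,\tau]$. The left one is an equality if they all avoid $X_+$.*

(iii) *If no trajectory from $x$ meets both $X_+$ and $X_-$ on $[0,\tau]$, then one of these two sets is avoided by all such trajectories.*

(iv) *If a trajectory from $x$ meets $X_+\cup X_-$ before time $\tau$, then $R_\tau(x)$ is connected and has more than one point.*

*Proof.* (i) If $y\notin X_-$ and $v\in F(y)$, then $H(y,p)\ge v\cdot p$ for all $p$. By (3) and comparison, $S_\varepsilon\tilde f(y)\ge\tilde f(y+\varepsilon v)-O(\varepsilon^2)$ for Lipschitz $\tilde f$. Apply this with $y=\xi(s)$, $v=\xi'(s)$ and $\tilde f=S_{\tau-s-\varepsilon}f$. The other statement is symmetric.

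(ii) The two bounds are the classical solutions for the Hamiltonians $\min_{F(x)}v\cdot p$ and $\max_{F(x)}v\cdot p$, between which $H$ lies. The equalities follow from (i) for Lipschitz $f$, and then by approximation.

(iii) If a trajectory avoids both sets, then $F$ is single-valued along it. By Gronwall's lemma it is the only trajectory from $x$. Otherwise, the trajectories meeting $X_+$ and those meeting $X_-$ form two disjoint open sets covering a connected set. One of them is empty.

(iv) At a point of $X_+\cup X_-$, two distinct velocities lead to two distinct points shortly afterwards. The flow of a locally Lipschitz selection keeps them distinct. The set $R_\tau(x)$ is connected because the set of trajectories is. □

*Proof of Theorem 6.* The implication (a)⇒(b) is obvious, and (c)⇒(d) follows from Lemma 10(ii),(iii).

Assume (d), say with $S_\tau f(x)=\max_Rf$. The maximizer forces each point of $R$, and the minimizer forces $R$. By Lemma 4(ii), both envelopes equal $\sup_Rg$. This is essentially the argument of [16], and it proves (a).

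It remains to prove (b)⇒(c). By Lemma 4(iii), all finite Boolean combinations of closed sets are determined whenever $\tau<T$.

*Step 1. Pointwise convexity or concavity.* The set of $x$ for which $H(x,\cdot)$ is neither convex nor concave is open. By Lemma 8, $H(x,\cdot)$ is odd on this set. By Lemma 9, the set is empty.

*Step 2. Short trajectories.* Fix $\tau_0\in(0,T]$ such that

$$
\eta:=e^{\Lambda\tau_0}-1\le\frac1{10\sqrt n}.
$$

We show that no trajectory of duration less than $\tau_0$ meets both $X_+$ and $X_-$. By symmetry, it suffices to exclude $\xi(0)\in X_+$ and $\xi(\sigma)\in X_-$ with $0<\sigma<\tau_0$.

Put $\Delta_p(\tau,x)=S_\tau\ell_p(x)+S_\tau\ell_{-p}(x)$. Choose an orthonormal basis such that $F(\xi(\sigma))$ has positive width in each basis direction $p$. By (5), $\Delta_p(\sigma-s,\xi(s))<0$ for $s$ slightly less than $\sigma$. By Lemma 10(i), this inequality persists as $s$ decreases to $\sup\{s\le\sigma:\xi(s)\in X_+\}$, the endpoint included.

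By continuity there are $x_1\in X_+$ and $\tau_1\in(0,\tau_0)$ with $\Delta_p(\tau_1,x_1)<0$ for every basis vector $p$. Put $D=\operatorname{diam}F(x_1)>0$. Fix a basis vector $p$ in whose direction $F(x_1)$ has width $b\ge D/\sqrt n$.

Define

$$
U(\tau,x,c)=S_\tau\big(-|\ell_p+c|\big)(x),\qquad m(\tau,x)=\sup_{c\in\mathbb R}U(\tau,x,c).
$$

By (4), for $\tau<\tau_0$,

$$
|U(\tau,x+d,c)-U(\tau,x,c+p\cdot d)|\le\eta|d|.
$$

Hence $m(\tau,\cdot)$ is $\eta$-Lipschitz, and $|D_xU-U_c\,p|\le\eta$ almost everywhere.

The solution with datum $\min(\ell_p+a_1,\ell_{-p}+a_2)$ is

$$
\tfrac12(a_1+a_2)+U\big(\tau,x,\tfrac12(a_1-a_2)\big).
$$

Near $(\tau_1,x_1)$ we have $U\le\Delta_p/2<0$ for all $c$. So this solution is strictly below the level at which the two affine pieces of its datum meet. Lemma 5 gives $U_c=\pm1$ almost everywhere there.

Let $v_\pm$ maximize $\pm p\cdot v$ on $F(x_1)$, and let $\bar v=\frac12(v_++v_-)$. Taking the sign to be that of $U_c$, we get almost everywhere

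$$
U_\tau-\bar v\cdot D_xU\ \ge\ (v_\pm-\bar v)\cdot D_xU-O(|x-x_1|)\ \ge\ \tfrac b2-\eta D-O(|x-x_1|).
$$

Since $U$ is locally Lipschitz, we may integrate this along the direction $(1,-\bar v,0)$. Taking the supremum in $c$ gives

$$
m(\tau_1+s,x_1-s\bar v)\ge m(\tau_1,x_1)+s\big(\tfrac b2-\eta D\big)-o(s).
$$

On the other hand, $m(\tau_1+s,\cdot)\le S_s\big(m(\tau_1,\cdot)\big)$, and $R_s(x_1-s\bar v)$ lies within $sD+o(s)$ of $x_1$. By Lemma 10(ii),

$$
m(\tau_1+s,x_1-s\bar v)\le m(\tau_1,x_1)+s\eta D+o(s).
$$

Thus $b\le4\eta D<D/\sqrt n$, a contradiction.

*Step 3. Reduction of the general case to two moves.* By symmetry, suppose that a trajectory from $x_0\in X_+$ reaches $X_-$ in time less than $T$. Let $s_*\in(0,T)$ be the first time at which $R_s(x_0)$ meets $\overline{X_-}$. Choose $\delta>0$ with $\delta<s_*$, $2\delta<\tau_0$ and $s_*+\delta<T$.

For $x$ close to $x_0$, all trajectories from $x$ avoid $X_-$ on $[0,s_*-\delta]$. By backward continuous dependence, we can choose such an $x\in X_+$ and a trajectory $\xi$ from $x$ with $\xi(s_*)\in X_-$. Put

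$$
z=\xi(s_*-\delta),\qquad R=R_{s_*-\delta}(x),\qquad M=R_{2\delta}(z).
$$

By Step 2 and Lemma 10(iii), all trajectories from $z$ avoid $X_+$ on $[0,2\delta]$. Lemma 10(ii) now gives

$$
Ef:=S_{s_*+\delta}f(x)=\max_{z'\in R}S_{2\delta}f(z'),\qquad S_{2\delta}f(z)=\min_Mf. \tag{16}
$$

By Lemma 10(iv), $D:=\operatorname{diam}M>0$, and there are nonzero $d_k\to0$ with $z+d_k\in R$. We may assume that $d_k/|d_k|\to\bar d$.

Choose a unit vector $e$ such that $e\cdot\bar d>\frac12$, the width of $M$ in direction $e$ exceeds $D/2$, and $\ell_e$ has a unique minimizer $a$ on $M$. The first two conditions hold near the bisector of $\bar d$ and a suitably oriented diameter of $M$. The third holds for almost every $e$. Let $N$ be the closed ball with centre $a$ and radius $D/10$, and put

$$
B=(M\cup N)\cap\{y:e\cdot y>e\cdot a\}.
$$

*Step 4. The set $B$ is not determined at $(s_*+\delta,x)$.* Suppose that the minimizer forces a compact set $C$ disjoint from $B$. By (4) and (16),

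$$
E\big(-\operatorname{dist}(\cdot,M+d_k)\big)\ge-\eta|d_k|.
$$

So there are $c_k\in C$ within $\eta|d_k|$ of $M+d_k$. For large $k$ they satisfy $e\cdot c_k>e\cdot a$. Every limit point of $(c_k)$ lies in $M\setminus B=\{a\}$. Hence $c_k\in N$, and so $c_k\in B$, for large $k$. This is a contradiction.

Suppose instead that the maximizer forces a compact set $C\subset B$. By (16) there is $z+d\in R$ with $S_{2\delta}(-\operatorname{dist}(\cdot,C))(z+d)\ge0$. For every unit vector $\nu$ we have $-\operatorname{dist}(\cdot,C)\le\ell_\nu-\min_C\ell_\nu$. Therefore (4) and (16) give

$$
\min_C\ell_\nu\le\min_M\ell_\nu+\nu\cdot d+\eta|d|. \tag{17}
$$

Taking $\nu=e$ shows that $d\ne0$ and that $e_1=d/|d|$ satisfies $e\cdot e_1>-\eta$.

Let $a'$ maximize $\ell_e$ on $M$, and put $e_2=(a'-a)/|a'-a|$. Then $|a'-a|>D/2$ and $e\cdot e_2>\frac12$. Hence $|e_1+e_2|>\frac25$, and $\nu=-(e_1+e_2)/|e_1+e_2|$ satisfies

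$$
\nu\cdot e_1=\nu\cdot e_2<-\tfrac15 .
$$

For this $\nu$, inequality (17) gives $\min_C\ell_\nu<\min_M\ell_\nu$. But we also have

$$
\min_M\ell_\nu\le\nu\cdot a'<\nu\cdot a-\tfrac D{10}=\min_N\ell_\nu .
$$

These inequalities contradict $C\subset M\cup N$. So $B$ is not determined, contrary to (b), and (c) follows.

The last assertion of the theorem is immediate from (c) when $H$ is independent of $x$. If no $H(x,\cdot)$ is linear, then under (c) the disjoint open sets $X_\pm$ cover $\mathbb R^n$, so one of them is empty. □

## 3. Semialgebraic terminal costs

The set in Lemma 9 oscillates infinitely often. For Hamiltonians independent of $x$, we now find exactly when this is unavoidable. We write $\operatorname{med}$ for the middle one of three real numbers. A *Y-set* of a triangle is a compact connected subset of it that meets all three sides.

**Theorem 11.** *Let $H=H(p)$ be Lipschitz and positively homogeneous. The following are equivalent.*

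(a) *Problem* (1) *has a generalized solution for every bounded semialgebraic $g$.*

(b) *It has one for the indicator of every polyhedral set.*

(c) *$H$ is convex, or concave, or*

$$
H(p)=\operatorname{med}(v_1\cdot p,\ v_2\cdot p,\ v_3\cdot p) \tag{18}
$$

*for three noncollinear points $v_1,v_2,v_3$.*

*In the case* (18), *the solution for bounded semialgebraic $g$ and $0<\tau<T$ is*

$$
u(T-\tau,x)=\sup_C\ \inf_{y\in C}g(y)=\inf_C\ \sup_{y\in C}g(y), \tag{19}
$$

*where $C$ runs over the Y-sets of the triangle $x+\tau\operatorname{co}\{v_1,v_2,v_3\}$.*

*Proof.* Clearly (a) implies (b). Steps 1 and 2 prove (b)⇒(c). Steps 3 and 4 prove (c)⇒(a) and (19).

*Step 1. Restrictions to planes.* Assume (b), and let $H$ be neither convex nor concave. By Lemmas 4 and 8, $H$ is odd. Let $\Pi$ be a two-dimensional subspace on which $H$ is nonlinear, and hence neither convex nor concave. Take $q$ as in (14).

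Subtracting a linear form affects neither (14), nor the conclusion of Lemma 7, nor the property of being a median. So we may assume $H(q)=0$. Fix $p\in\Pi\setminus\mathbb Rq$ and put $h(s)=H(p+sq)$. This function is nonincreasing, and $h(s)/s\to0$ as $s\to\pm\infty$. It is not constant, since $H$ is nonlinear on $\Pi$. Hence it is neither convex nor concave.

Let $s_0$ be a point near which $h$ is not convex. By Lemma 7, $h(s_0)$ is not below the chord over any interval $[m_-,m_+]$ containing $s_0$. Letting $m_+\to\infty$ gives $h(s_0)\ge h(m_-)$. So $h$ is constant on $(-\infty,s_0]$. Similarly, $h$ is constant to the right of any point near which it is not concave.

Thus $h$ is constant on two maximal half-lines. Between them it is locally both convex and concave, so it is affine. It is therefore the median of two constants and an affine function. By homogeneity and oddness, $H|_\Pi$ is the median of three linear forms.

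*Step 2. From planes to $\mathbb R^n$.* Let $\mathcal U$ be the nonempty open set of two-dimensional subspaces on which $H$ is nonlinear. On each $\Pi\in\mathcal U$, the restriction of $H$ fails to be locally linear on exactly three lines. Nonlinearity on a sector persists under small changes of the plane, so these three lines depend continuously on $\Pi$.

Let $p\in\Pi$ lie off these lines. Near $p$, the function $H$ is affine along all lines whose directions belong to some nonempty open set. Its distributional Hessian therefore vanishes near $p$, and $H$ is linear in a neighbourhood of $p$ in $\mathbb R^n$.

The three pairs of opposite sectors of $\Pi$ thus determine three linear forms on $\mathbb R^n$, whose median equals $H$ on $\Pi$. This unordered triple is locally constant on $\mathcal U$.

Fix one such triple $\{L_1,L_2,L_3\}$, and let $\mathcal V\subset\mathcal U$ be the open set of planes that determine it. The median of the $L_i$ is nonlinear exactly on the planes complementary to the subspace $\{L_1=L_2=L_3\}$, which has codimension two. These planes form a connected set $\mathcal T\supset\mathcal V$.

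On a plane of $\mathcal T\cap\overline{\mathcal V}$ we have $H=\operatorname{med}(L_1,L_2,L_3)$ by continuity. Such a plane belongs to $\mathcal U$, and by local constancy to $\mathcal V$. Hence $\mathcal V=\mathcal T$. The union of these planes is dense in $\mathbb R^n$, and (18) follows.

*Step 3. Both players force every Y-set.* Convex and concave Hamiltonians are covered by Theorem 6, so assume (18). Put

$$
G_\varepsilon f(x)=\operatorname{med}\big(f(x+\varepsilon v_1),f(x+\varepsilon v_2),f(x+\varepsilon v_3)\big).
$$

This scheme is monotone, stable and consistent with the equation. By [7], $(G_{\tau/N})^Nf(x)\to S_\tau f(x)$ for bounded uniformly continuous $f$. By Proposition 2(i), it suffices to test forcing on such $f$.

Let $\Gamma_N=\{k\in\mathbb Z_+^3:k_1+k_2+k_3=N\}$. Two points are adjacent if they differ by $e_i-e_j$ with $i\ne j$, where $(e_i)$ is now the standard basis. The sides of $\Gamma_N$ are the sets $\{k_i=0\}$. Given a set of marked points of $\Gamma_N$, mark $k\in\Gamma_{N-1}$ when at least two of the points $k+e_i$ are marked.

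Schensted's observation is that a connected marked set meeting all sides of $\Gamma_N$, $N\ge1$, yields such a set in $\Gamma_{N-1}$. Indeed, the set has at least one edge, and each edge $\{k+e_i,k+e_j\}$ marks $k$. Edges with a common endpoint mark equal or adjacent points. An edge with an endpoint on a side marks a point on the same side.

Identify $k\in\Gamma_N$ with $x+\frac\tau N\sum k_iv_i$, and let $C$ be a Y-set. Mark the vertices of all closed grid triangles that meet $C$. They form a connected set meeting all sides, on which $f\ge\min_Cf-o(1)$ as $N\to\infty$. After $N$ reductions the single point of $\Gamma_0$ is marked. Therefore

$$
(G_{\tau/N})^Nf(x)\ge\min_Cf-o(1).
$$

So the maximizer forces $C$. Since $H$ is odd, so does the minimizer.

*Step 4. A semialgebraic set or its complement contains a Y-set.* Take a semialgebraic triangulation of the triangle compatible with the set and with the sides ([10, Theorem 9.2.1]). Pass to its barycentric subdivision, and colour each vertex according to whether it lies in the set. An edge whose endpoints have the same colour lies entirely in the set or entirely in its complement.

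Suppose that no monochromatic component meets all three sides. Label each vertex by the first side that its component misses. Sperner's lemma gives a small triangle with three different labels. Two of its vertices have the same colour, hence the same component and the same label. This contradiction proves the claim.

Applying it to $\{g\ge c\}$ for each $c$, we get $\inf_C\sup_Cg\le\sup_C\inf_Cg$. By Step 3 and Lemma 4(ii),

$$
\sup_C\inf_Cg\le\underline u_g(T-\tau,x)\le\overline u_g(T-\tau,x)\le\inf_C\sup_Cg .
$$

This proves (19). At $\tau=0$ both players force $\{x\}$, so both envelopes equal $g(x)$. □

**Remarks.** Definition 1 requires equality of the envelopes at every point. When the conditions of Theorem 6 or 11 fail, our proofs give at least one point at which the envelopes of an indicator are $0$ and $1$. We make no general claim about the size of the set of such points. The proofs use both the homogeneity of $H$ and its independence of time.

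**Example 1.** In the plane, consider

$$
|p_1|-|p_2|\qquad\text{and}\qquad\min\{2|p_1|+|p_2|,\ |p_1|+2|p_2|\}.
$$

Neither is convex, concave or odd. For each of them and every $T>0$, some polyhedral indicator has no generalized solution. The second Hamiltonian is coercive, so coercivity cannot replace convexity in the theorem of [16].

**Example 2.** On the line, $H(x,p)=x|p|$ is convex in $p$ for $x>0$ and concave for $x<0$. No trajectory crosses the origin, so every bounded cost has a generalized solution. For $H(x,p)=p+x|p|$, the trajectory $\xi(s)=s$ crosses the origin. The property then fails for every $T>0$, although only a constant drift has been added.

**Example 3.** For $H(p)=\operatorname{med}(0,p_1,p_2)$, every bounded semialgebraic cost has a generalized solution. Now let $B$ be a Bernstein set, that is, a set such that both it and its complement meet every uncountable compact set. For $\tau>0$, minimal forced sets are connected, by the proof of Lemma 9. They are not singletons, since $S_\tau\ell_p(x)=p\cdot x+\tau H(p)$ is nonlinear in $p$. Hence, for $g=\mathbf 1_B$, we have $\underline u_g\equiv0$ and $\overline u_g\equiv1$ on $(0,T)\times\mathbb R^2$.
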